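\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\hat}{\widehat}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf 1}
\newcommand{\pf}[1]{\medskip\noindent\emph{Proof of #1}\quad}
\newcommand{\step}[1]{\smallskip\emph{#1}}
\newcommand{\done}{\hfill$\Box$}

\begin{document}

\title{The Law of the Iterated Logarithm for Kernel Density and Hazard Estimators under Negative Regression Dependence with Right Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shi, Xu and Xu raised the problem of extending Hall's law of the iterated logarithm for kernel estimators to right-censored, negatively associated data. We show that the extension can fail on a whole interval under negative association, and we prove it for stationary sequences with negative regression dependence. No mixing condition, covariance decay rate or joint density is assumed, and the bandwidth may be as small as in the independent case. The density and hazard estimators obey an exact law at every point where the density is continuous and positive. Outside a countable set, which can be nonempty, the constant is the one for independent data and a functional law also holds.
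\end{abstract}

\section{Introduction}

Negative regression dependence says that large observed values make the unobserved ones stochastically smaller. It goes back to Lehmann (1966) for pairs. Below, $T_J=(T_j;j\in J)$, and monotonicity is coordinatewise and in the weak sense.

\medskip
\noindent\textbf{Definition} \emph{(Dubhashi and Ranjan, 1998) A family $\{T_i\}$ is negatively regression dependent (NRD) if, for all disjoint finite sets $I,J$ and every bounded increasing Borel function $\psi$, the regression $E[\psi(T_I)\mid T_J]$ is a.s.\ equal to a decreasing Borel function of $T_J$.}
\medskip

It is enough that the regression be decreasing on a set of full measure, by Lusin's theorem and monotone extension from compact sets. The standard examples of negatively associated (NA) variables in Joag-Dev and Proschan (1983) are NRD. They include independent variables, sampling without replacement, multinomial counts, independent log-concave variables conditioned on their sum, and Gaussian vectors with nonpositive correlations. In general neither property implies the other; see Su and Hu (2026). Every nonpositive sequence $(r_d)_{d\ge1}$ with $\sum|r_d|\le1/2$ is the autocorrelation of a stationary Gaussian NRD sequence, so NRD imposes no decay beyond summability.

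The limit theory of negatively dependent variables is mostly a theory of monotone statistics. Shao (2000) extended the classical maximal inequalities to NA sums. Shao and Su (1999) proved the law of the iterated logarithm (LIL) for stationary NA sums without a decay rate. Garbe and Vondr\'ak (2018) proved concentration for Lipschitz functions of NRD variables with values in $\{0,1\}$.

Let $T_i\ge0$ be lifetimes and $Y_i\ge0$ censoring times, with continuous marginal distribution functions $F$ and $G$. One observes
\[
X_i=T_i\wedge Y_i,\qquad \delta_i=\one(T_i\le Y_i),\qquad i=1,\ldots,n.
\]
Let $L$ be the distribution function of $X_i$ and $\tau_L=\sup\{x:L(x)<1\}$. A bar denotes a survival function. The two sequences are independent, so $\bar L=\bar F\bar G$, and $F_*(x)=P(X_1\le x,\delta_1=1)$ satisfies $dF_*=\bar G\,dF$. The density of $F$ is $f$, the hazard is $h=f/\bar F$, and the cumulative hazard is $H$. With $L_n$ and $F_{*n}$ the empirical versions of $L$ and $F_*$, the Nelson--Aalen and Kaplan--Meier estimators are
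\[
\hat H_n(x)=\int_0^x\frac{dF_{*n}(y)}{\bar L_n(y-)},\qquad
1-\hat F_n(x)=\prod_{y\le x}\bigl(1-d\hat H_n(y)\bigr).
\]
For a kernel $k$ and bandwidths $b_n$, the estimators of $f$ and $h$ are
\[
\tilde f_n(t)=\frac1{b_n}\int k\Bigl(\frac{t-x}{b_n}\Bigr)d\hat F_n(x),\qquad
\tilde h_n(t)=\frac1{b_n}\int k\Bigl(\frac{t-x}{b_n}\Bigr)d\hat H_n(x).
\]

For independent complete data, Hall (1981) found the exact pointwise LIL for kernel density estimators. Diehl and Stute (1988) transferred it to censored data, and Deheuvels and Einmahl (1996) gave a functional version. For positively or negatively associated data, Cai and Roussas (1998) studied $\hat F_n$, and Roussas (2000) obtained asymptotic normality of kernel estimators under conditions on covariances and joint densities.

Building on Wu and Chen (2013), Shi, Xu and Xu (2019) linearized $\tilde f_n$ and $\tilde h_n$ for censored NA data, with remainder $O(b_n^{-1}(n^{-1}\ln n)^{1/2})$. Their Proposition 1, stated conditionally on an NA version of Hall's theorem, is an exact LIL whose constant depends only on $f$, $G$ and $k$. Their remainder is larger than the scale of that law. A more basic obstacle is that the summands of a kernel estimator are not monotone. They have variance of order $b_n$, while their monotone parts have variance of order one.

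To state the results, let $f_n$, $h_n$ and $f_n^*$ be defined like $\tilde f_n$, with $\hat F_n$ replaced by $F$, $H$ and $F_{*n}$ respectively. Put
\[
v^2(t)=f(t)\bar G(t)\int k^2,\qquad
\gamma_n(t)=\frac{nb_n\Var f_n^*(t)}{v^2(t)}.
\]
For independent data $\gamma_n(t)\to1$.

The purpose of this paper is to prove the exact LIL from a purely qualitative dependence assumption. For stationary NRD sequences we obtain
\[
\limsup_{n\to\infty}\ \pm\Bigl(\frac{nb_n}{2\ln\ln n}\Bigr)^{1/2}\bigl(\tilde f_n(t)-f_n(t)\bigr)
=\Bigl(\frac{f(t)}{\bar G(t)}\int k^2\Bigr)^{1/2}\quad a.s.
\]
at all but countably many points where $f$ is continuous and positive. At the remaining points the law holds after normalization by $\gamma_n(t)^{1/2}$. Two examples show that exceptional points occur and that NRD cannot be replaced by NA. To our knowledge, no exact LIL for kernel estimators was previously known under a qualitative negative dependence condition, even without censoring.

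\section{Main results and their proofs}

The following conditions are in force, except in Theorem 4(b).
\begin{itemize}
\item[(A1)] $\{T_i\}$ and $\{Y_i\}$ are independent, strictly stationary NRD sequences, and $F,G$ are continuous.
\item[(A2)] For some $0<\tau<\tau'<\tau_L$, both $F$ and $G$ have bounded densities on $[0,\tau']$.
\item[(A3)] $k$ is a right-continuous probability density of bounded variation that vanishes outside $[-1,1]$, and $b_n\to0$.
\end{itemize}
A \emph{signed kernel} is a function as in (A3) that need not be a probability density. Let $\mathcal T$ be the set of $t\in(0,\tau]$ at which $f$ is continuous and positive. For fixed $t$ write
\[
K_i(b)=k\Bigl(\frac{t-X_i}{b}\Bigr)\delta_i,\qquad
S_n(b)=\sum_{i\le n}\bigl(K_i(b)-EK_i(b)\bigr).
\]
Also put $D_n=n(F_{*n}-F_*)$ and $\Delta_n=\sup|F_{*n}-F_*|+\sup|L_n-L|$. Constants $C$ may change from line to line. Four lemmas are needed.

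\begin{lemma}
Let $B_1,\ldots,B_q$ be disjoint finite index sets. Let $\psi_l$ be a Borel function of $(T_{B_l},Y_{B_l})$ with $\sup\psi_l-\inf\psi_l\le M$. Put $S=\sum_l(\psi_l-E\psi_l)$ and $V=\sum_l\Var\psi_l$. Then $\Var S\le2V$, and for $2M|s|<1$ and $y>0$,
\begin{equation}
\ln Ee^{sS}\le\frac{Vs^2}{1-2M|s|},\qquad
P\bigl(\pm S>2\sqrt{Vy}+2My\bigr)\le e^{-y}.\label{bern}
\end{equation}
\end{lemma}

\begin{lemma}
If $a<a'$, $F_*(a')-F_*(a)\le p$ and $y\ge1$, then, with an absolute constant $C$,
\[
P\Bigl(\max_{m\le n}\sup_{a\le x\le a'}|D_m(x)-D_m(a)|>C(\sqrt{npy}+y)\Bigr)\le Ce^{-y}.
\]
Moreover $\Delta_n=O_P(n^{-1/2})$ and $\Delta_n=O((n^{-1}\ln\ln n)^{1/2})$ a.s.
\end{lemma}

\begin{lemma}
Let $k$ be a signed kernel, and let $\mathcal R_n$ be the supremum over $0\le t\le\tau$ of
\[
\Bigl|\tilde f_n(t)-f_n(t)-\frac{f_n^*(t)-Ef_n^*(t)}{\bar G(t)}\Bigr|
+\Bigl|\tilde h_n(t)-h_n(t)-\frac{f_n^*(t)-Ef_n^*(t)}{\bar L(t)}\Bigr|.
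\]
If $b_n\le\tau'-\tau$ and $\Delta_n\le\bar L(\tau')/2$, then $\mathcal R_n\le C(\Delta_n+\Delta_n^2/b_n)$. The constant depends on $k$ only through a bound on its total variation.
\end{lemma}

\begin{lemma}
There are numbers $\rho_d\ge0$ with $\sum_{d\ge1}\rho_d\le1$ and the following property. Fix $t\in\mathcal T$ and a signed kernel. Let $J$ be finite and $i\notin J$. Let $\Psi$ be a function of $(K_j(b_j');j\in J)$ that is $\ell_j$-Lipschitz in its $j$th argument, where the $b_j'>0$ are arbitrary. Then
\begin{equation}
|\Cov(K_i(b),\Psi)|\le Cb\sum_{j\in J}\ell_j\rho_{|i-j|},\qquad 0<b\le b_0,\label{cov}
\end{equation}
where $C$ and $b_0>0$ depend only on $t$, $F$, $\tau'$ and $k$.
\end{lemma}

\begin{remark}\rm
The factor $b$ in (\ref{cov}) is what removes the need for a decay rate. The domination device in its proof is Newman's (1984).

Lemma 1 uses a Perron--Frobenius argument on the cone of increasing functions, as for monotone Markov chains (Keilson and Kester, 1977). Nonnegativity of a variance plays the same role there as in Garbe and Vondr\'ak (2018). The passage to (\ref{bern}) uses spectral independence (Anari, Liu and Oveis Gharan, 2020) and the local-to-global argument of Alev and Lau (2020) and Chen and Eldan (2022). It adapts the trickle-down idea for field dynamics of Chen et al.\ (2025). Lemma 3 is a deterministic form of the linearization of Diehl and Stute (1988).
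\end{remark}

The LIL requires the bandwidth condition
\begin{equation}
\frac{nb_n}{\ln\ln n}\to\infty,\qquad
\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\max_{|m-n|\le\varepsilon n}\Bigl|\frac{b_m}{b_n}-1\Bigr|=0.\label{band}
\end{equation}
Call $t\in\mathcal T$ \emph{regular} if, for each fixed $d\ge1$,
\[
P(|T_1-t|\le b,\ |T_{1+d}-t|\le b)=o(b)\qquad(b\to0).
\]

\begin{theorem}
Assume (A1)--(A3) and (\ref{band}). For every $t\in\mathcal T$, almost surely,
\begin{align}
\limsup_{n\to\infty}\ \pm\Bigl(\frac{nb_n}{2\gamma_n(t)\ln\ln n}\Bigr)^{1/2}\bigl(\tilde f_n(t)-f_n(t)\bigr)
&=\Bigl(\frac{f(t)}{\bar G(t)}\int k^2\Bigr)^{1/2},\label{lilf}\\
\limsup_{n\to\infty}\ \pm\Bigl(\frac{nb_n}{2\gamma_n(t)\ln\ln n}\Bigr)^{1/2}\bigl(\tilde h_n(t)-h_n(t)\bigr)
&=\Bigl(\frac{h(t)}{\bar L(t)}\int k^2\Bigr)^{1/2}.\label{lilh}
\end{align}
Here $1\le\liminf\gamma_n(t)\le\limsup\gamma_n(t)\le2$. All but countably many $t\in\mathcal T$ are regular, and $\gamma_n(t)\to1$ at every regular point.
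\end{theorem}

\begin{theorem}
Under the conditions of Theorem 1, let $t$ be regular. For $|u|\le1$ put
\[
\Xi_n(u)=\Bigl(\frac{n\bar G(t)}{2f(t)b_n\ln\ln n}\Bigr)^{1/2}
\bigl[(\hat F_n-F)(t+b_nu)-(\hat F_n-F)(t)\bigr].
\]
Almost surely, $\{\Xi_n\}$ is relatively compact in the uniform norm, and its set of limit points is
\[
\mathcal S=\Bigl\{u\mapsto\int_0^u\chi:\ \int_{-1}^1\chi^2\le1\Bigr\}.
\]
\end{theorem}

\begin{theorem}
Assume (A1)--(A3).

(a) $\mathcal R_n=O\bigl((n^{-1}\ln\ln n)^{1/2}+(nb_n)^{-1}\ln\ln n\bigr)$ a.s.

(b) If $\ln n=O(nb_n)$, then
\[
\sup_{0\le t\le\tau}\bigl(|\tilde f_n(t)-f_n(t)|+|\tilde h_n(t)-h_n(t)|\bigr)
=O\Bigl(\Bigl(\frac{\ln n}{nb_n}\Bigr)^{1/2}\Bigr)\quad a.s.
\]

(c) If $nb_n\to\infty$ and $t\in\mathcal T$, then $\tilde f_n(t)-f_n(t)$ and $\tilde h_n(t)-h_n(t)$, multiplied by $(nb_n/\gamma_n(t))^{1/2}$, converge in law to centered normal variables. The standard deviations are the right sides of (\ref{lilf}) and (\ref{lilh}).
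\end{theorem}

\begin{theorem}
Let $Z_i$ be i.i.d.\ uniform on $[0,1]$ and $T_i=Z_i\wedge\pi(Z_{i+1})$. Let $Y_i$ be i.i.d.\ uniform on $[1,2]$, independent of the $Z_i$. Assume (A3) and (\ref{band}).

(a) If $\pi(z)=1-z$, then $\{T_i\}$ is both NA and NRD. If $k(u)=k(-u)$ a.e., then $\gamma_n(1/2)\to3/2$.

(b) If $\pi(z)=z$ on $[1/4,3/4]$ and $\pi(z)=1-z$ elsewhere, then $\{T_i\}$ is NA. For every $t\in(1/4,3/4)$, (\ref{lilf}) and (\ref{lilh}) hold with $\gamma_n(t)\to2-t$.
\end{theorem}

\begin{remark}\rm
Independent sequences are NA, so Theorem 4 shows that under NA the constant is not determined by $f$, $G$ and $k$. The law in Proposition 1 of Shi, Xu and Xu (2019) is therefore false for general NA sequences. Theorem 1 proves it for stationary NRD sequences at all regular points, and their bandwidth conditions imply (\ref{band}).

The first half of (\ref{band}) cannot be dropped even for independent data, where other limits arise when $nb_n$ is of order $\ln\ln n$ (Deheuvels and Mason, 1990). A point $t\in\mathcal T$ is regular whenever each pair $(T_1,T_{1+d})$ has a density bounded near $(t,t)$, with no uniformity in $d$. Finally, $f_n(t)$ may be replaced by $f(t)$ in (\ref{lilf}) if $f$ is $C^2$ near $t$, $\int uk(u)\,du=0$ and $nb_n^5=o(\ln\ln n)$.
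\end{remark}

\pf{Lemma 1}
\step{Step 1: one sequence.}
Let $\mathcal H_l$ be the space of centered square integrable functions of $T_{B_l}$. On $\bigoplus_l\mathcal H_l$ define the bounded self-adjoint operator
\[
(A\psi)_l=-\sum_{m\ne l}E[\psi_m\mid T_{B_l}].
\]
Since $\|\psi\|^2-\langle A\psi,\psi\rangle=\Var\sum_l\psi_l\ge0$, its spectrum lies in $(-\infty,1]$. We show that $\|A\|\le1$.

Let $\mathcal C_l\subset\mathcal H_l$ be the closure of the centered bounded increasing functions, and let $\mathcal C=\bigoplus\mathcal C_l$. This closed convex cone has dense span, and NRD gives $A\mathcal C\subset\mathcal C$.

The operator $A$ vanishes on $\mathcal C\cap(-\mathcal C)$. To see this, let $\pm\psi_m\in\mathcal C_m$ and $j\in J$, with $J$ disjoint from $B_m$. Taking upper limits along a.s.\ convergent subsequences, we see that $E[\psi_m\mid T_J]$ has both an increasing and a decreasing version. Given $T_{J\setminus\{j\}}$, these are a.s.\ equal and oppositely monotone in the real variable $T_j$, so they are a.s.\ constant. Hence $E[\psi_m\mid T_J]=E[\psi_m\mid T_{J\setminus\{j\}}]=\cdots=0$.

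Take $\psi\in\mathcal C$ and $\chi$ in the dual cone $\mathcal C^*$. The numbers $a_r=\langle A^r\psi,\chi\rangle$ are nonnegative, so
\[
a_r\,r^r/r!\le\langle e^{rA}\psi,\chi\rangle\le e^r\|\psi\|\|\chi\|.
\]
Thus $a_r=O(\sqrt r)$, and $\langle(z-A)^{-1}\psi,\chi\rangle=\sum_ra_rz^{-r-1}$ extends analytically to $|z|>1$. Let $\Pi$ be the spectral projection of $A$ on $(-\infty,-1)$. Stieltjes inversion gives $\langle\Pi\psi,\chi\rangle=0$. As $\chi$ is arbitrary, $\pm\Pi\psi\in\mathcal C^{**}=\mathcal C$. Therefore $A\Pi\psi=0$, which forces $\Pi\psi=0$. By density $\Pi=0$.

\step{Step 2: two sequences and conditioning.}
Put $\zeta_l=(T_{B_l},Y_{B_l})$. By independence, the centered functions of $\zeta_l$ form the space $\mathcal H_l^T\oplus\mathcal H_l^Y\oplus(\mathcal H_l^T\otimes\mathcal H_l^Y)$. The corresponding operator is the direct sum of $A^T$, $A^Y$ and the compression of $-A^T\otimes A^Y$ to $\bigoplus_l\mathcal H_l^T\otimes\mathcal H_l^Y$. Its norm is at most one. Hence, with $\kappa=2$,
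\begin{equation}
\Var\sum_l\chi_l(\zeta_l)\le\kappa\sum_l\Var\chi_l(\zeta_l)\qquad\text{for all }\chi_l\in L^2.\label{si}
\end{equation}

For a law $\nu$ of $(\zeta_1,\ldots,\zeta_q)$, let $\kappa(\nu)$ be the least $\kappa\ge1$ such that, for every $J\subset\{1,\ldots,q\}$, (\ref{si}) holds under almost every conditional law given $\zeta_J$. Always $\kappa(\nu)\le q$. By inner regularity, NRD need only be tested on indicators of finite unions of upper orthants with rational corners. This family is countable, so NRD passes to almost every conditional law. Conditioning on $\zeta_J$ also keeps the two sequences independent. Thus $\kappa(P)\le2$.

\step{Step 3: tilting.}
Taking $\chi_l=E[\Phi\mid\zeta_l]$ in (\ref{si}) and using Cauchy--Schwarz gives $\sum_l\Var E[\Phi\mid\zeta_l]\le\kappa\Var\Phi$. Let the random set $J_p$ contain each $l$ with probability $p$, independently of everything else. Put $u(p)=E\Var_\nu(\Phi\mid J_p,\zeta_{J_p})$. Differentiating this polynomial gives
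\[
-(1-p)u'(p)=E\sum_{l\notin J_p}\Var_\nu\bigl(E_\nu[\Phi\mid\zeta_{J_p},\zeta_l]\bigm|\zeta_{J_p}\bigr)\le\kappa(\nu)u(p).
\]
Hence $u(p)\ge(1-p)^{\kappa(\nu)}\Var_\nu\Phi$.

We may assume $0\le\psi_l\le M=1$ and $s\ge0$. Let $P_s$ have density proportional to $e^{sS}$, and put $\kappa_s=\kappa(P_s)$. Given $\zeta\sim P_{s+\varepsilon}$, include each $l$ in a set $J$ independently with probability $1-e^{-\varepsilon\psi_l}$. The joint law of $(\zeta,J)$ is proportional to $P_s(d\zeta)\prod_{l\in J}(e^{\varepsilon\psi_l}-1)$. Given $(J,\zeta_J)$, the law of $\zeta$ is therefore $P_s(\cdot\mid\zeta_J)$.

Moreover $(J,\zeta_J)$ can be generated from $(J_p,\zeta_{J_p})$ by thinning, with $p=1-e^{-\varepsilon}$. For $\nu=P_{s+\varepsilon}$ and $\Phi=\sum\chi_l(\zeta_l)$ it follows that
\[
e^{-\varepsilon\kappa_{s+\varepsilon}}\Var_\nu\Phi\le u(p)\le E\Var(\Phi\mid J,\zeta_J)\le\kappa_s\sum_l\Var_\nu\chi_l.
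\]
The same argument applies after conditioning, which commutes with tilting and does not increase $\kappa$. Thus $\kappa_{s+\varepsilon}\le e^{\varepsilon\kappa_{s+\varepsilon}}\kappa_s$, and so
\[
\kappa_s^{-1}\le\kappa_{s+\varepsilon}^{-1}+(e^{\varepsilon q}-1)/q.
\]
Sum over a partition of $[0,s]$ and let its mesh tend to zero. This gives $\kappa_s\le2/(1-2s)$ for $s<1/2$.

Let $\Sigma=\sum_l(\psi_l-E\psi_l)^2$. By (\ref{si}), $\Var_sS$ and $\Var_s\Sigma$ are both at most $\kappa_sE_s\Sigma$. Hence $\frac d{ds}E_s\Sigma=\Cov_s(S,\Sigma)\le\kappa_sE_s\Sigma$, which gives $E_s\Sigma\le V/(1-2s)$. Consequently
\[
\frac{d^2}{ds^2}\ln Ee^{sS}=\Var_sS\le\frac{2V}{(1-2s)^2}.
\]
Two integrations and Chernoff's bound prove (\ref{bern}).\done

\pf{Lemma 2}
We may take $p=F_*(a')-F_*(a)>0$. For $u,w\in[0,1]$, let $c_i(u)=1\wedge(nu-i+1)_+$, and choose $x(w)$ with $F_*(x(w))-F_*(a)=wp$. The process
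\[
N(u,w)=\sum_{i\le n}c_i(u)\one(a<X_i\le x(w),\ \delta_i=1)
\]
is increasing in both arguments and has mean $npuw$.

Rounding a point of the grid of mesh $2^{-j}$ down to the grid of mesh $2^{1-j}$ changes $N$ by a sum of $[0,1]$-valued terms with total mean at most $2^{1-j}np$. Apply (\ref{bern}) with $y+2j$ in place of $y$ to each of these $(2^j+1)^2$ increments. Outside an event of probability $Ce^{-y}$, at every point of the grid of mesh $2^{-j_0}$,
\[
|N-EN|\le C\sum_{j=0}^{j_0}\Bigl(\sqrt{2^{-j}np(y+2j)}+y+2j\Bigr)\le C\bigl(\sqrt{npy}+2^{j_0}y\bigr).
\]
Monotonicity extends the bound to $[0,1]^2$ at the cost of $2^{1-j_0}np$. Taking the least $j_0\ge0$ with $4^{j_0}\ge np/y$ proves the inequality.

The same proof applies to $n(L_n-L)$. The bounds for $\Delta_n$ follow with $p=1$. For the almost sure bound use $n=2^r$, $y=2\ln r$ and the Borel--Cantelli lemma.\done

\pf{Lemma 3}
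Integration by parts gives $|\hat H_n-H|\le C\Delta_n$ on $[0,\tau']$. In Duhamel's identity
\[
\hat F_n(x)-F(x)=\bar F(x)\int_0^x\frac{1-\hat F_n(y-)}{\bar F(y)}\,d(\hat H_n-H)(y)
\]
the integrand has variation at most $C$, so also $|\hat F_n-F|\le C\Delta_n$ there.

Each of $d\hat F_n$ and $d\hat H_n$ therefore has the form $w_n\,dF_{*n}$ with $|w_n-w|\le C\Delta_n$, where $w=1/\bar G$ or $w=1/\bar L$. Both choices of $w$ are Lipschitz on $(-\infty,\tau']$. With $k_n(x)=b_n^{-1}k((t-x)/b_n)$, each remainder equals
\[
\int k_n(w_n-w)\,dF_{*n}+\int k_n\,(w-w(t))\,d(F_{*n}-F_*).
\]
The $F_{*n}$-mass of $[t-b_n,t+b_n]$ is at most $Cb_n+2\Delta_n$, so the first term is at most $C\Delta_n(1+\Delta_n/b_n)$ in absolute value. The second integrand has total variation at most $C$, so that term contributes at most $C\Delta_n$.\done

\pf{Lemma 4}
Put $U_i=F(T_i)$ and $P_d(x,y)=P(U_1\le x,U_{1+d}\le y)$. By NRD, $P_d$ is convex in each variable. Hence $c_d(x,y)=xy-P_d(x,y)$ is concave in each variable. It vanishes on the boundary of $[0,1]^2$, so it is nonnegative. A nonnegative concave function on $[0,1]$ is at most twice its value at $1/2$. Therefore $\rho_d^T:=\sup c_d\le4c_d(\frac12,\frac12)$. Also
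\[
0\le\frac1n\Var\sum_{i\le n}\one(U_i\le\tfrac12)=\frac14-2\sum_{d<n}\Bigl(1-\frac dn\Bigr)c_d(\tfrac12,\tfrac12).
\]
Thus $\sum_d\rho_d^T\le1/2$. Define $\rho_d^Y$ likewise and set $\rho_d=\rho_d^T+\rho_d^Y$.

Fix the values of all $Y_j$. Then $K_j(b_j')$ is a function of $T_j$ with total variation at most $C$. Let $\psi_j$ be its variation function and $\Gamma=\sum_j\ell_j\psi_j(T_j)$. Both $\Gamma+\Psi$ and $\Gamma-\Psi$ are increasing in $T_J$. So the functions
\[
w_\pm(x)=E[\Gamma\pm\Psi\mid U_i=x]-E[\Gamma\pm\Psi]
\]
are decreasing and have integral zero. Their primitives $m_\pm(x)=\int_0^xw_\pm$ are nonnegative and satisfy
\[
-\frac{m_\pm(x)}{1-x}\le w_\pm(x)\le\frac{m_\pm(x)}{x}.
\]
Writing each $\psi_j$ as a mixture of indicators of half-lines gives
\[
m_+(x)+m_-(x)=2\Cov(\one(U_i\le x),\Gamma)\le C\Lambda,\qquad
\Lambda:=\sum_j\ell_j\rho_{|i-j|}.
\]
Subtracting $w_-$ from $w_+$, we obtain
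\begin{equation}
\bigl|E[\Psi\mid U_i=x]-E\Psi\bigr|\le\frac{C\Lambda}{x\wedge(1-x)}.\label{infl}
\end{equation}
This remains true after averaging over the $Y_j$.

Now exchange the roles of the two sequences, and subtract $m_-$ from $m_+$. This gives $|\Cov(\one(Y_i\ge T_i),\Psi\mid T)|\le C\Lambda$, where $T$ is the whole sequence of lifetimes. Put $k_i=k((t-T_i)/b)$, so that $E|k_i|\le Cb$. Then
\[
E[K_i(b)\Psi]=E[k_i\bar G(T_i)\Psi]+O(b\Lambda).
\]
Since $0<F(t)<1$, for small $b$ the variable $U_i$ is bounded away from $0$ and $1$ on $\{k_i\ne0\}$. By (\ref{infl}), the last expectation is $EK_i(b)\,E\Psi+O(b\Lambda)$.\done

\pf{Theorem 1}
\step{Step 1: the variance and the regular points.}
Write $v=v(t)$ and
\[
\sigma^2(b)=\Var K_1(b)+2\sum_{d\ge1}\Cov(K_1(b),K_{1+d}(b)).
\]
The first term is $bv^2+o(b)$. By Lemma 4, the $d$th covariance is at most $Cb\rho_d$ in absolute value. Hence
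\begin{equation}
\sup_{b\le b_0}b^{-1}\bigl|m^{-1}\Var S_m(b)-\sigma^2(b)\bigr|\to0\qquad(m\to\infty),\label{var}
\end{equation}
and $\gamma_n(t)=\sigma^2(b_n)/(b_nv^2)+o(1)$. Lemma 1 gives $\sigma^2(b)\le2\Var K_1(b)$. For $k\ge0$ each covariance is at least $-Cb^2$, so dominated convergence gives $\liminf\sigma^2(b)/b\ge v^2$. At a regular point each covariance is $o(b)$, so $\sigma^2(b)/b\to v^2$. This last conclusion also holds for signed kernels.

Let $u_d(x,y)$ be the right derivative of $P_d(x,y)$ in $x$. It increases in $x$ by convexity, and in $y$ because $P_d$ is a distribution function. For $0<x<x'<1$, therefore,
\begin{align*}
P(U_1,U_{1+d}\in[x,x'])&=\int_x^{x'}\bigl(u_d(z,x')-u_d(z,x)\bigr)dz\\
&\le(x'-x)\bigl(u_d(x',x')-u_d(x,x)\bigr).
\end{align*}
So $t$ is regular unless $F(t)$ is a jump point of one of the increasing functions $x\mapsto u_d(x,x)$. There are countably many such points, and $F$ is injective on $\mathcal T$.

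By Lemmas 2 and 3 and (\ref{band}), $\mathcal R_n=o((\ln\ln n/(nb_n))^{1/2})$ a.s. Also $f_n^*(t)-Ef_n^*(t)=S_n(b_n)/(nb_n)$. It remains to show that
\begin{equation}
\limsup_{n\to\infty}\frac{S_n(b_n)}{(2n\sigma^2(b_n)\ln\ln n)^{1/2}}=1\quad a.s.\label{core}
\end{equation}
for every signed kernel with $\liminf_{b\to0}\sigma^2(b)/b>0$. Replacing $k$ by $-k$ then gives the other sign. Like Shao and Su (1999), we use Stein's method on block sums. Here Lemmas 1 and 4 take the place of monotonicity.

\step{Step 2: blocks.}
Put $n_r=\lfloor\theta^r\rfloor$, $\beta_r=b_{n_r}$ and $\lambda_r=(2\ln r)^{1/2}$. We use two families of index intervals:
\begin{itemize}
\item[(U)] $1<\theta\le2$ and $I_r=\{1,\ldots,n_r\}$;
\item[(L)] $\theta\ge4$ is an integer and $I_r=\{2n_{r-1}+1,\ldots,n_r\}$.
\end{itemize}
Fix $0<\varepsilon<1/5$. Only sufficiently large $r$ are considered, and the index $r$ is often omitted. In Steps 2 and 3 constants may depend on $\theta$ and $\varepsilon$.

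Let $N=|I_r|$ and $s_r^2=N\sigma^2(\beta)$, so that $s_r^2$ is of order $N\beta$. Set
\[
q=r\wedge\lfloor\lambda\sqrt{N\beta}\rfloor,\qquad \omega=\sqrt q/\lambda,\qquad c=1/(\lambda\sqrt\omega).
\]
By (\ref{band}), $\omega\to\infty$ and $q=o(N\beta)$. Split $I_r$ into $q$ consecutive blocks $B_l$ whose lengths differ by at most one. Define
\[
\xi_l=s_r^{-1}\sum_{i\in B_l}\bigl(K_i(\beta)-EK_i(\beta)\bigr),\qquad \xi_l'=(-c)\vee(\xi_l\wedge c),
\]
and
\[
W=\sum_l\xi_l,\quad W'=\sum_l\xi_l',\quad R=\sum_l|\xi_l-\xi_l'|,\quad
Q=\sum_l\xi_l\xi_l'=\sum_l\xi_l'^2+cR.
\]

For any set $J$ of blocks and any signs, Lemma 1 applied to single observations gives
\begin{equation}
E\exp\Bigl(\sqrt q\sum_{l\in J}\pm\xi_l\Bigr)\le e^{C|J|}.\label{mgf}
\end{equation}
In particular $E\xi_l^4\le Cq^{-2}$. The variable $R$ is the maximum of $\sum_{l\in J}(\pm\xi_l-c)$ over $J$ and the signs, and $c\sqrt q=\sqrt\omega$. Summing (\ref{mgf}) over these choices, we get
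\[
Ee^{\sqrt qR}\le\bigl(1+2e^{C-\sqrt\omega}\bigr)^q\le\exp\bigl(C\lambda^2\omega^2e^{-\sqrt\omega}\bigr)\le e^{\lambda^2}.
\]
Hence $P(R>\lambda/\sqrt\omega)\le e^{(1-\sqrt\omega)\lambda^2}\le r^{-10}$.

By (\ref{var}), $\sum E\xi_l^2\to1$, and $\sum E(\xi_l^2-\xi_l'^2)\le C/(qc^2)=C/\omega\to0$. Apply Lemma 1 to the block functions $\xi_l'^2$, with $M=c^2$, $V\le2c^2$ and $y=5\lambda^2$. As $c\lambda\to0$, we get $\sum\xi_l'^2=1+o(1)$ outside an event of probability $2r^{-10}$. Thus
\[
\Omega_r=\{R\le\varepsilon\lambda,\ |Q-1|\le\varepsilon/2\}
\]
has probability at least $1-3r^{-10}$. Since $\|R\|_2+\|Q\|_2\le Cr$,
\begin{equation}
E\bigl[(1+R+Q)\one(\Omega_r^c)\bigr]\le Cr^{-2}.\label{bad}
\end{equation}
In particular, almost surely $|W_r-W_r'|\le\varepsilon\lambda_r$ for all large $r$.

\step{Step 3: comparison with normal variables.}
For constants $a>0$ and $\alpha\ge1$, define $\phi=\phi_r$ by $\phi(-\infty)=\phi'(-\infty)=0$ and
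\[
\phi''(w)=\lambda^{-2}\exp\bigl\{-\alpha\lambda\operatorname{dist}\bigl(w,[a\lambda,(a+1)\lambda]\bigr)\bigr\}.
\]
Then
\begin{equation}
0\le\phi'\le\frac3\lambda,\qquad \phi(w)\le e^{\alpha\lambda(w-a\lambda)},\qquad
\phi(w)\ge\frac{\varepsilon^2}2\ \text{ for }w\ge(a+\varepsilon)\lambda.\label{phi}
\end{equation}

In case (L), write $p\prec r$ if $\beta_p>\beta_r$, or if $\beta_p=\beta_r$ and $p<r$. Each index has finitely many predecessors in this order. Put
\[
\Theta_r=\exp\Bigl\{-\sum_{p\prec r}\phi_p(W_p')\Bigr\}.
\]
Let $\mathcal N_r^\pm$ be normal with mean $\pm\varepsilon\lambda_r$ and variance $1\pm\varepsilon$. We claim that, for a summable sequence $\varrho_r$,
\begin{align}
E\phi_r(W_r')&\le E\phi_r(\mathcal N_r^+)+\varrho_r&&\text{in cases (U) and (L)},\label{up}\\
E[\Theta_r\phi_r(W_r')]&\ge E\Theta_r\;E\phi_r(\mathcal N_r^-)-\varrho_r&&\text{in case (L)}.\label{low}
\end{align}

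Let $\mathcal N$ be either normal variable and $m$ its mean. The Ornstein--Uhlenbeck solution
\begin{equation}
g(w)=\int_0^1E\phi'\bigl(m+u(w-m)+\sqrt{1-u^2}\,(\mathcal N-m)\bigr)du\label{sol}
\end{equation}
satisfies Stein's equation
\begin{equation}
(w-m)g(w)-(\Var\mathcal N)\,g'(w)=\phi(w)-E\phi(\mathcal N).\label{stein}
\end{equation}
By (\ref{sol}), $0\le g\le3/\lambda$ and $0<g'\le\lambda^{-2}$. Also $\ln g'$ is $\alpha\lambda$-Lipschitz, because $\ln\phi''$ is.

Take $\Theta=1$ for (\ref{up}) and $\Theta=\Theta_r$ for (\ref{low}), and write
\begin{equation}
E[\Theta Wg(W')]=\sum_lE\bigl[\Theta\xi_l\{g(W')-g(W'-\xi_l')\}\bigr]+\sum_lE\bigl[\xi_l\,\Theta g(W'-\xi_l')\bigr].\label{split}
\end{equation}
Since $\xi_l\xi_l'\ge0$ and $|\xi_l'|\le c$, the first sum lies between the two numbers $e^{\mp\alpha\lambda c}E[\Theta Qg'(W')]$. Here $\lambda c\to0$.

In the second sum, $\Theta g(W'-\xi_l')$ involves no index of $B_l$. Its Lipschitz constant in $K_j(\beta_r)$, $j\in I_r\setminus B_l$, is at most $\lambda^{-2}/s_r$. In $K_j(\beta_p)$, $j\in I_p$, $p\prec r$, it is at most $C/s_p$. At most $N\wedge qd$ pairs at lag $d$ lie in different blocks, and $\beta_r\le\beta_p$ for $p\prec r$. Lemma 4 therefore bounds the absolute value of the second sum by $C(e_r+e_r')$, where
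\[
e_r=\frac1{\ln r}\sum_{d<N_r}\rho_d\Bigl(1\wedge\frac{rd}{N_r}\Bigr),\qquad
e_r'=\sum_{p\prec r}\frac1{\sqrt{N_rN_p}}\sum_{i\in I_r}\sum_{j\in I_p}\rho_{|i-j|}.
\]
The term $e_r'$ is absent when $\Theta=1$.

Both sequences are summable. Fix $d$, and let $r_0$ be the first index considered with $N_{r_0}>d$. The coefficient of $\rho_d$ in $\sum_re_r$ is at most
\[
\frac1{\ln r_0}\sum_{j\ge0}\min\bigl\{1,\ Cr_0(1+j)\theta^{-j}\bigr\}\le C.
\]
For $\sum_re_r'$, note that each unordered pair of indices occurs once. If $p<r$, $i\in I_r$ and $j\in I_p$, then $\theta^{r-1}<i-j\le\theta^r$. Hence
\[
\sum_re_r'\le C\sum_r\sum_{p<r}\theta^{(p-r)/2}\sum_{\theta^{r-1}<d\le\theta^r}\rho_d<\infty.
\]

On $\Omega_r$, for large $r$, we have
\[
W'-\varepsilon\lambda\le W\le W'+\varepsilon\lambda,\qquad
1-\varepsilon\le e^{\pm\alpha\lambda c}Q\le1+\varepsilon.
\]
Put $w=W'$ in (\ref{stein}), multiply by $\Theta$ and take expectations. Since $g$ and $g'$ are nonnegative, (\ref{split}) and (\ref{bad}) give (\ref{up}) and (\ref{low}) with $\varrho_r=C(e_r+e_r'+r^{-2})$.

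\step{Step 4: the upper bound.}
Take $a=1+2\varepsilon$ and $\alpha=1$. By (\ref{phi}), $E\phi_r(\mathcal N_r^+)\le r^{1+3\varepsilon-2a}=r^{-1-\varepsilon}$. So $\sum_rE\phi_r(W_r')<\infty$ by (\ref{up}). By (\ref{phi}) again, almost surely $W_r'<(1+3\varepsilon)\lambda_r$ for all large $r$. Letting $\varepsilon\downarrow0$ gives $\limsup W_r/\lambda_r\le1$ a.s. Since $\phi_r(w)\ge(w/\lambda_r-4)_+$, we also have, in both cases,
\begin{equation}
\sum_rE(W_r'/\lambda_r-4)_+<\infty.\label{tail}
\end{equation}

To pass to all $n$, fix $0<\eta<1$. In case (U), choose $\theta$ so close to one that, for large $r$, $n_{r+1}\le(1+\eta)n_r$ and $|b_n-\beta_r|\le\eta\beta_r$ whenever $n_r\le n\le n_{r+1}$. Cover $[t-2\beta_r,t+2\beta_r]$ by $O(1/\eta)$ intervals of length $\eta\beta_r$. Apply Lemma 2 with $y=\lambda_r^2$ to each of them, and also to the whole interval using only the observations $n_r<i\le n_{r+1}$. Almost surely, for large $r$, for $n_r\le n\le n_{r+1}$ and for $x,x'\in[t-2\beta_r,t+2\beta_r]$,
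\begin{align}
|D_n(x)-D_n(x')|&\le C\lambda_r\sqrt{\eta n_r\beta_r}\quad\text{if }|x-x'|\le2\eta\beta_r,\label{osc}\\
|(D_n-D_{n_r})(x)-(D_n-D_{n_r})(x')|&\le C\lambda_r\sqrt{\eta n_r\beta_r}.\nonumber
\end{align}
Here $C$ does not depend on $\eta$ or $\theta$. Since $S_n(b)=\int D_n(t-bu)\,dk(u)$ and $\int dk=0$, it follows that
\[
|S_n(b_n)-S_{n_r}(\beta_r)|\le C\sqrt\eta\,s_r\lambda_r.
\]
By Lemma 1, (\ref{var}) and the bounded variation of $k$,
\[
|\sigma(b)-\sigma(b')|^2\le2E(K_1(b)-K_1(b'))^2\le C|b-b'|.
\]
So $n\sigma^2(b_n)\ge(1-C\sqrt\eta)s_r^2$. Letting $\eta\downarrow0$ proves the upper bound in (\ref{core}).

\step{Step 5: the lower bound.}
In case (L), take $a=1-3\varepsilon$ and $\alpha=1/\varepsilon$. By (\ref{phi}),
\[
\phi_r(w)\le C\bigl(1-e^{-\phi_r(w)}\bigr)+3(w/\lambda_r-4)_+.
\]
The series $\sum_r\Theta_r(1-e^{-\phi_r(W_r')})$ telescopes in the order $\prec$ and is at most one. With (\ref{tail}) this gives $\sum_rE[\Theta_r\phi_r(W_r')]<\infty$. On the other hand,
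\[
E\phi_r(\mathcal N_r^-)\ge\tfrac12\varepsilon^2P\bigl(\mathcal N_r^-\ge(1-2\varepsilon)\lambda_r\bigr)=r^{-1+\varepsilon+o(1)},
\]
which is not summable. As $\Theta_r\ge\exp\{-\sum_p\phi_p(W_p')\}$, (\ref{low}) forces $\sum_p\phi_p(W_p')=\infty$ a.s.

By (\ref{phi}), $\phi_r(w)\le r^{-2}$ for $w\le(1-4\varepsilon)\lambda_r$. Hence $W_r'>(1-4\varepsilon)\lambda_r$ infinitely often, and $\limsup W_r/\lambda_r\ge1$ a.s.

Finally $S_{n_r}(\beta_r)=s_rW_r+S_{2n_{r-1}}(\beta_r)$ and $s_r^2=(1-2/\theta)n_r\sigma^2(\beta_r)$. By (\ref{bern}) with $y=\lambda_r^2$, almost surely $|S_{2n_{r-1}}(\beta_r)|\le C\theta^{-1/2}s_r\lambda_r$ for large $r$, with $C$ independent of $\theta$. Letting $\theta\to\infty$ completes the proof of (\ref{core}).\done

\pf{Theorem 2}
We pass from linear functionals to the functional law as in Finkelstein (1971). Lemma 3 is uniform over indicator kernels, so we may replace $\Xi_n(u)$ by
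\[
\frac{D_n(t+b_nu)-D_n(t)}{(2f(t)\bar G(t)\,nb_n\ln\ln n)^{1/2}}.
\]
These functions vanish at $0$ and are a.s.\ asymptotically equicontinuous by (\ref{osc}). Hence they are relatively compact.

Let $x_n^{(j)}$ be the vector of their increments over the dyadic intervals of length $2^{-j}$, multiplied by $2^{j/2}$. Apply (\ref{core}) to step kernels and use the regularity of $t$. Almost surely, $\limsup_n\langle z,x_n^{(j)}\rangle=|z|$ for all $j$ and all rational vectors $z$, and hence for all $z$. So the limit points of $x_n^{(j)}$ lie in the unit ball and include every unit vector.

The first fact shows that every limit function belongs to $\mathcal S$. Linear interpolation uniquely minimizes the energy $\int\chi^2$ given the values on a grid. The second fact therefore shows that every dyadic polygon in $\mathcal S$ of energy one is a limit function. Such polygons are dense in $\mathcal S$, as one sees by interpolating and adding a fine zigzag. The set of limit points is closed, so it equals $\mathcal S$.\done

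\pf{Theorem 3}
Part (a) follows from Lemmas 2 and 3. For (b), cover $[-b_n,\tau+b_n]$ by $O(b_n^{-1})=O(n)$ intervals of length $b_n$, and apply Lemma 2 with $y=3\ln n$. This gives $\sup_t|S_n(b_n)|=O((nb_n\ln n)^{1/2})$ a.s., and (a) finishes the argument.

For (c), Lemmas 2 and 3 give $(nb_n)^{1/2}\mathcal R_n\to0$ in probability. Form $\xi_l$ and $W$ as in Step 2, using $\{1,\ldots,n\}$, the bandwidth $b_n$ and $q=\lfloor(nb_n)^{1/2}\rfloor$, without truncation. If $g$, $g'$ and $g''$ are bounded, then (\ref{split}), Taylor's formula and Lemma 4 give
\[
|E[Wg(W)-g'(W)]|\le C\sum_d\rho_d\Bigl(1\wedge\frac{qd}n\Bigr)+CE\Bigl|\sum_l\xi_l^2-1\Bigr|+C\sum_lE|\xi_l|^3.
\]
As before $\sum E\xi_l^2\to1$ and $E\xi_l^4\le Cq^{-2}$, and Lemma 1 gives $\Var\sum\xi_l^2\le C/q$. So the right side tends to zero. Use (\ref{sol}) and (\ref{stein}) with $\mathcal N$ standard normal and $\phi$ any smooth function of compact support. This shows that $W$ is asymptotically standard normal.\done

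\pf{Theorem 4}
In both cases $\pi(Z_1)$ is uniform, so $f(x)=2(1-x)$ on $[0,1]$, and no observation is censored. The probability $P(Z_1\le x,\pi(Z_1)\le y)$ equals $(x+y-1)_+$, except in case (b) for $x,y\in[1/4,3/4]$, where it equals $(x\wedge y)-1/4$. It is at most $xy$ in every case, so the pair $(Z_1,\pi(Z_1))$ is NA. Independent unions of NA families are NA, and so are increasing functions of disjoint subfamilies (Joag-Dev and Proschan, 1983). Hence $\{T_i\}$ is NA.

(a) Split a conditioning set $J$ into maximal runs $\{j,\ldots,j'\}$ of consecutive indices. Different runs involve disjoint sets of $Z_i$. Once the remaining $Z_i$ are fixed, the lifetimes outside $J$ are increasing functions of the pairs $(1-Z_j,Z_{j'+1})$. It therefore suffices to show that the law of $(1-Z_1,Z_{m+1})$ given $(T_1,\ldots,T_m)=x$ decreases stochastically in $x$.

Put $x_0=x_{m+1}=0$. The variable $Z_i$ lies in $[x_i,1-x_{i-1}]$, an interval of length $z_i=1-x_{i-1}-x_i$. Each equation $T_i=x_i$ fixes $Z_i$ at its left endpoint or $Z_{i+1}$ at its right endpoint. Let $U,U'$ be independent and uniform on $[0,1]$.

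Suppose first that all $z_i>0$. Then no variable is fixed twice, so exactly one is free. The free variable is $Z_i$ with probability $z_i/z$, where $z=\sum z_i$, and it is uniform on its interval. The conditional law is thus that of
\begin{equation}
\bigl(z_1\wedge Uz,\ z_{m+1}\wedge(1-U)z\bigr).\label{law1}
\end{equation}
If some $z_i$ vanish, those variables are fixed twice. The same description then applies independently before the first zero and after the last zero. Let $z'$ and $z''$ be the sums of the $z_i$ over these two parts. The conditional law is that of
\begin{equation}
\bigl(z_1\wedge Uz',\ z_{m+1}\wedge U'z''\bigr).\label{law2}
\end{equation}

As $x$ increases, all $z_i$ decrease and zeros persist. So each of the two laws decreases. To compare them, note that $z\ge z'+z''$. With $z=z'+z''$, (\ref{law1}) is a mixture of $(z_1\wedge Uz',z_{m+1})$ and $(z_1,z_{m+1}\wedge U'z'')$, and both dominate (\ref{law2}). Hence $\{T_i\}$ is NRD.

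The law of $(T_1,T_2)$ has a part with bounded density and a part with mass $x(1-x)\,dx$ at the points $(x,1-x)$. At $t=1/2$ this gives $\Cov(K_1(b),K_2(b))=\frac14b\int k^2+o(b)$. The covariances at higher lags vanish and $v^2=\int k^2$. Thus $\gamma_n(1/2)\to3/2$.

(b) Near $(t,t)$, the law of $(T_1,T_2)$ has a part with bounded density and a part with mass $(1-x)^2dx$ on the diagonal. Hence $\gamma_n(t)\to1+2(1-t)^2/f(t)=2-t$.

The proofs of Lemma 2 and (\ref{core}) use NRD only through Lemma 4 and through Lemma 1 for blocks that are intervals. Both hold for the present sequence. For Lemma 1, separate the odd and even blocks by Cauchy--Schwarz and use the classical Bernstein bound for independent variables. For Lemma 4, set the arguments $j=i\pm1$ of $\Psi$ equal to zero. This changes $\Psi$ by at most $C(\ell_{i-1}+\ell_{i+1})$ and makes it independent of $K_i(b)$. As $E|K_i(b)|\le Cb$, (\ref{cov}) follows with $\rho_d=\one(d=1)$. Lemma 3 is deterministic, so (\ref{lilf}) and (\ref{lilh}) hold.\done

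\section*{References}
\small
\begin{description}
\item Alev, V.L. and Lau, L.C. (2020). Improved analysis of higher order random walks and applications. \emph{Proc. 52nd ACM STOC}.
\item Anari, N., Liu, K. and Oveis Gharan, S. (2020). Spectral independence in high-dimensional expanders and applications to the hardcore model. \emph{Proc. 61st IEEE FOCS}.
\item Cai, Z. and Roussas, G.G. (1998). Kaplan--Meier estimator under association. \emph{J. Multivariate Anal.} 67, 318--348.
\item Chen, X., Chen, Z., Chen, Z., Yin, Y. and Zhang, X. (2025). Rapid mixing on random regular graphs beyond uniqueness. arXiv:2504.03406.
\item Chen, Y. and Eldan, R. (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. \emph{Proc. 63rd IEEE FOCS}.
\item Deheuvels, P. and Einmahl, J.H.J. (1996). On the strong limiting behavior of local functionals of empirical processes based upon censored data. \emph{Ann. Probab.} 24, 504--525.
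\item Deheuvels, P. and Mason, D.M. (1990). Nonstandard functional laws of the iterated logarithm for tail empirical and quantile processes. \emph{Ann. Probab.} 18, 1693--1722.
\item Diehl, S. and Stute, W. (1988). Kernel density and hazard function estimation in the presence of censoring. \emph{J. Multivariate Anal.} 25, 299--310.
\item Dubhashi, D. and Ranjan, D. (1998). Balls and bins: a study in negative dependence. \emph{Random Structures Algorithms} 13, 99--124.
\item Finkelstein, H. (1971). The law of the iterated logarithm for empirical distributions. \emph{Ann. Math. Statist.} 42, 607--615.
\item Garbe, K. and Vondr\'ak, J. (2018). Concentration of Lipschitz functions of negatively dependent variables. arXiv:1804.10084.
\item Hall, P. (1981). Laws of the iterated logarithm for nonparametric density estimators. \emph{Z. Wahrsch. Verw. Gebiete} 56, 47--61.
\item Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \emph{Ann. Statist.} 11, 286--295.
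\item Keilson, J. and Kester, A. (1977). Monotone matrices and monotone Markov processes. \emph{Stochastic Process. Appl.} 5, 231--241.
\item Lehmann, E.L. (1966). Some concepts of dependence. \emph{Ann. Math. Statist.} 37, 1137--1153.
\item Newman, C.M. (1984). Asymptotic independence and limit theorems for positively and negatively dependent random variables. In \emph{Inequalities in Statistics and Probability}, IMS Lecture Notes 5, 127--140.
\item Roussas, G.G. (2000). Asymptotic normality of the kernel estimate of a probability density function under association. \emph{Statist. Probab. Lett.} 50, 1--12.
\item Shao, Q.-M. (2000). A comparison theorem on moment inequalities between negatively associated and independent random variables. \emph{J. Theoret. Probab.} 13, 343--356.
\item Shao, Q.-M. and Su, C. (1999). The law of the iterated logarithm for negatively associated random variables. \emph{Stochastic Process. Appl.} 83, 139--148.
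\item Shi, J., Xu, J. and Xu, J. (2019). Strong asymptotic properties of kernel smoothing estimation for NA random variables with right censoring. arXiv:1901.05764.
\item Su, Y. and Hu, T. (2026). Full negative regression dependence: counterexamples for tail dependence and negative association. arXiv:2609.23313.
\item Wu, Q. and Chen, P. (2013). Strong representation results of the Kaplan--Meier estimator for censored negatively associated data. \emph{J. Inequal. Appl.} 2013, 340.
\end{description}

\end{document}
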